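# Short Pauses Remove the Joint State Space: A Fixed-Parameter Approximation Scheme for Multi-robot Planning with Pairwise Distance Constraints on Planar Maps

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of $N$ robots on a map with $n$ vertices has $n^N$ joint positions. We ask whether nearly shortest plans under time-dependent upper bounds on pairwise shortest-path distances can be found without searching them. We allow the cost and the bounds to grow by a factor $1+\epsilon$. We also allow the schedule to be paused, with the constraints suspended, for a total of $\epsilon$ times the horizon. With these relaxations we give a deterministic algorithm for every planar map whose running time, for fixed $N$ and $\epsilon$, is nearly linear in the size of the map plus the number of constraints. Its cost is compared with the global optimum over all homotopy classes, and rendezvous remain exact. The constant in the running time is doubly exponential in a polynomial of $N/\epsilon$. The scheme extends, in polynomial time, to all maps that exclude a fixed minor. Unless FPT = W[1], no such scheme exists for three-dimensional grids with obstacles, and none exists for planar maps if pauses are forbidden.**

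## I. Introduction

Robots that work together often have to meet, travel in convoy, or stay within range of one another during prescribed periods. Each robot alone faces a shortest path problem. Once their distances are constrained, the direct method is to search the product of their state spaces, which has $n^N$ states per time step. The difficulty is that the team size appears in the exponent of the map size.

Bhattacharya, Kumar and Likhachev [1] proposed to avoid this product by replanning one robot at a time under slowly increasing penalties. Their optimality theorem assumes that suitable directions for the penalty weights exist. Among obstacles it applies within one homotopy class, and other classes are explored by restarting. No bound is given on the number of restarts. Subdimensional expansion [16] enters the joint space only where robots interact, but may have to search all of it.

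When $N$ is part of the input, planning under communication constraints is hard in several models [13, 14]. It is therefore natural to look for running times $f(N)\,n^{O(1)}$, with an exponent independent of $N$. Such algorithms are known for reaching certain final formations [6] and for collision avoidance on grids without obstacles [8]. For communication constraints they are known when further quantities, such as the range, the horizon or the treewidth, are also bounded [9]. We know of no such guarantee for arbitrary planar maps with unbounded ranges and horizon.

Here we obtain one for point robots with upper bounds on their shortest-path distances. The algorithm loses a factor $1+\epsilon$ in cost and range, and it may pause the schedule for an $\epsilon$ fraction of the horizon. It rests on a structural fact that holds in every map: up to these relaxations, any plan can be replaced by a number of shortest paths that depends only on $N$ and $\epsilon$. On planar maps we find a sufficient set of endpoints for these paths in nearly linear time. Two hardness results show that the restriction on the map and the pauses are both needed.

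Several tools are borrowed. Choosing a good scale by pigeonhole is the method of quantitative differentiation [4]. Separators made of tree paths, and portals on them, come from [11, 15]. Our treatment of excluded minors uses the partitions of [3], and is close in spirit to the use of weak coloring numbers for weighted graphs in [2].

## II. Problem Definition

### A. The Optimization Problem

The *map* is a connected simple graph with $n$ vertices and positive integer edge lengths. We regard it as a metric space $(X,d)$ that includes the interior points of the edges. Robot $i\in\{1,\dots,N\}$ has a start vertex $s_i$ and a goal vertex $g_i$. The horizon $T$ is a positive integer.

A *plan* consists of trajectories $\pi_i:[0,T]\to X$ of speed at most 1, with $\pi_i(0)=s_i$ and $\pi_i(T)=g_i$. Its *cost* is the sum of their lengths. There are $M$ constraints $(i,j,I,\phi)$, each requiring

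$$d(\pi_i(t),\pi_j(t))\le\phi\qquad\text{for all }t\in I. \tag{1}$$

The *range* $\phi$ is a nonnegative integer. The set $I\subseteq[0,T]$ is a closed interval with integer endpoints, possibly a single instant. Range 0 describes a rendezvous or a convoy. We write OPT for the least cost of a plan satisfying (1).

A *plan with pauses* divides the schedule at times $0=\theta_0\le\theta_1\le\dots\le\theta_q=T$. During *stage* $k$ the clock runs from $\theta_{k-1}$ to $\theta_k$. Before, between and after the stages the clock may be stopped. Robots may keep moving at speed at most 1 during these pauses, and that motion counts toward the cost.

A plan with pauses is an *$\epsilon$-plan* if

i. each stage $k$ satisfies every constraint, with range $(1+\epsilon)\phi$, on $I\cap[\theta_{k-1},\theta_k]$, and

ii. the pauses last at most $\epsilon T$ in total.

Every rendezvous of an $\epsilon$-plan thus takes place at distance zero, in the prescribed order, and at most $\epsilon T$ late.

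### B. Problem Assumptions

1. Distances are measured in the map, that is, around obstacles.
2. Robots are points and may coincide. Their positions are prescribed only at the start and at the goal.
3. We have $N\ge2$ and $0<\epsilon\le1$. Arithmetic operations have unit cost.

Planar maps include 4-connected grids with arbitrary obstacles, and any roadmap drawn in the plane whose crossings are vertices. Nothing is assumed about the number or shape of the obstacles, or about which pairs of robots are constrained.

## III. The Algorithm

The algorithm is shown in Figure 1. It guesses the optimal cost $L$ up to a factor of 2. It then computes a set $Q$ of *waypoints* whose size does not depend on $n$, $M$ or $T$. An *itinerary* is a short list of team configurations on these waypoints, joined by shortest paths. The algorithm tries all itineraries and keeps the cheapest one that can be fitted to the schedule. The parameters $K,\eta$ and the subroutines are defined in Section IV.

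```
procedure PlanWithPauses(ε)
1  if standing still is a feasible plan, return it;
2  for L = 1, 2, 4, ... while L < 2NT
3      Q = Waypoints(L);
4      run a shortest path search from each waypoint, start and goal;
5      for each itinerary z on Q with at most K stages
6          if pause(z) + Kη ≤ εT and Schedule(z) succeeds, record z;
7  if nothing was recorded, report that the instance is infeasible;
8  return the execution of the cheapest recorded itinerary;
```
Fig. 1. Planning without the joint state space.

Lines 3 and 4 do not use the constraints. Lines 5 and 6 use the map only through the distances found in line 4. For this reason the sizes of the map and of the schedule add in the running time.

## IV. Theoretical Analysis

Theorem 1 replaces any plan by a short itinerary. Theorem 2 supplies the waypoints, and Theorem 3 combines the two. Theorem 4 gives the limits of the result.

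### A. Notations and preliminaries

*1) Parameters:* For a cost scale $L>0$ set

$$\alpha=\frac1{\lceil 22N/\epsilon\rceil},\qquad J=\frac{N^2}{\alpha},\qquad K=\alpha^{-2N^2J},$$

$$\kappa=2NK,\qquad \eta=\frac{\alpha L}{3K},\qquad D=\frac{6L}{\alpha}.$$

The numbers $K$, $\kappa$ and $D/\eta$ depend only on $N$ and $\epsilon$, and are at most $\exp(\mathrm{poly}(N/\epsilon))$. The starts and goals are called *terminals*. Let $U$ be the set of points within distance $L$ of some start.

*2) Itineraries:* An itinerary with $q$ stages is a list $z=(a^1,b^1,\dots,a^q,b^q)$ of configurations in $X^N$. Put $b^0=(s_i)$ and $a^{q+1}=(g_i)$, and define

$$\mathrm{len}_i(z)=\sum_{k=1}^q d(a^k_i,b^k_i)+\sum_{k=0}^q d(b^k_i,a^{k+1}_i),$$

$$\mathrm{pause}(z)=\sum_{k=0}^q\max_i d(b^k_i,a^{k+1}_i),\qquad m^k=\max_i d(a^k_i,b^k_i).$$

The cost of $z$ is $\sum_i\mathrm{len}_i(z)$. Robots $i$ and $j$ are *joined* in stage $k$ if $a_i^k=a_j^k$ and $b_i^k=b_j^k$. In that case put $u^k_{ij}=0$. Otherwise put

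$$u^k_{ij}=d(a^k_i,a^k_j)+d(a^k_i,b^k_i)+d(a^k_j,b^k_j).$$

*3) Execution:* Fix one shortest path for each ordered pair of points. Suppose that the times $\theta_k$ satisfy

$$\theta_k-\theta_{k-1}\ge\max(0,\,m^k-\eta). \tag{2}$$

In stage $k$, robot $i$ moves at unit speed from $a_i^k$ toward $b_i^k$ and waits if it arrives. In the following pause it covers the remaining distance, which is at most $\eta$, and continues to $a_i^{k+1}$. An initial pause takes it from $s_i$ to $a_i^1$.

This execution has the same cost as $z$. Its pauses last at most $\mathrm{pause}(z)+q\eta$. Throughout stage $k$, robots $i$ and $j$ are within distance $u^k_{ij}$.

*4) Scheduling:* Let $O_k$ be $[0,T]$ minus the intervals of all constraints with $u^k_{ij}>(1+\epsilon)\phi$. The procedure *Schedule*$(z)$ looks for times that satisfy (2) and $[\theta_{k-1},\theta_k]\subseteq O_k$ for every $k$.

### B. Theorems

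**Theorem 1:** [*Short Itineraries*] In any map, let $\pi$ be a plan of cost at most $L$. There are an itinerary $z$ on points of $U$ with $q\le K$ stages, and times $0=\theta_0\le\dots\le\theta_q=T$, such that:

i. $\mathrm{len}_i(z)\le \mathrm{length}(\pi_i)+10\alpha L$ for all $i$, and $\mathrm{pause}(z)\le5\alpha L$;

ii. $m^k\le\min(L,\ \theta_k-\theta_{k-1})$ for all $k$;

iii. if $i$ and $j$ are not joined in stage $k$, then

$$u^k_{ij}+\frac LK\le(1+10\alpha)\min_{\theta_{k-1}\le t\le\theta_k}d(\pi_i(t),\pi_j(t)).$$

*Proof:* See Appendix A. ■

The error in (iii) is relative, however close the robots come and however often they meet. Sampling the trajectories at regular times would give only an additive error, and would lose the rendezvous.

**Definition 1:** [*Waypoint Set*] A finite set $Q\subseteq X$ is a *waypoint set* for the scale $L$ if every $S\subseteq U$ with $|S|\le\kappa$ admits a map $\psi:S\to Q$ with

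$$\begin{aligned}d(\psi x,\psi y)&\le d(x,y)+\eta &&\text{for }x,y\in S\text{ with }d(x,y)\le D,\\ d(\psi x,v)&\le d(x,v)+\eta &&\text{for }x\in S\text{ and terminals }v\text{ with }d(x,v)\le D.\end{aligned} \tag{3}$$

A waypoint set need not be dense in $U$. A maze with many long corridors has no small dense set. It is enough that every small pattern of distances occurring in $U$ is matched or improved within $Q$.

**Theorem 2:** [*Computation of Waypoints*] There is a function $f(N,\epsilon)\le\exp\exp(\mathrm{poly}(N/\epsilon))$ for which (a) and (b) hold.

(a) Every map has a waypoint set of size at most $f(N,\epsilon)$.

(b) In a planar map, such a set can be computed in time $f(N,\epsilon)\,n\log^3n$.

(c) In a map with no complete minor on $h$ vertices, a waypoint set of size $f'(N,\epsilon,h)$ can be computed in time $f'(N,\epsilon,h)\,n^{O(1)}$, for some function $f'$. The exponent is an absolute constant.

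*Proof:* See Appendix B. ■

**Theorem 3:** [*Approximation Scheme*] Every plan returned by the algorithm is an $\epsilon$-plan with at most $K+1$ pauses. If the instance is feasible, the algorithm returns one of cost at most $(1+\epsilon)\,\mathrm{OPT}$. On planar maps the running time is

$$F(N,\epsilon)\,\big(n\log^3n+M\log(M+1)\big)\log(T+1),$$

where $F(N,\epsilon)\le\exp\exp(\mathrm{poly}(N/\epsilon))$. On maps with no complete minor on $h$ vertices, the bound holds with $n^{O(1)}$ in place of $n\log^3n$ and with some factor $F'(N,\epsilon,h)$ in place of $F$.

*Proof:* See Appendix C. ■

Here OPT is the global optimum of the original problem, with exact ranges and no pauses.

**Theorem 4:** [*Limits*] The following problems are W[1]-hard with parameter $N$, even when all numbers are written in unary.

(a) The map is an induced subgraph of the 6-connected three-dimensional grid with unit edges. Distinguish feasible instances from instances that have no $\frac1{20}$-plan of any cost.

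(b) The map is planar. Distinguish feasible instances from instances that have no plan without pauses, even when all ranges are multiplied by $1.01$ and trajectories are only required to be continuous.

Under the Exponential Time Hypothesis, problem (a) cannot be solved in time $f(N)\,n^{o(N)}$ for any computable $f$.

*Proof:* See Appendix D. ■

Assume FPT ≠ W[1]. By (a) and Theorem 3, a minor-closed family of graphs admits a scheme of our kind exactly when it is not the family of all graphs. By (b), no increase in speed can take the place of the pauses.

## V. Results

We record three consequences of the analysis. They are theoretical, since the constants are far too large for an implementation.

### A. Plans without pauses

Pauses can be traded for an additive error in the ranges.

**Corollary 1:** For a feasible instance on a planar map, one can compute, within the time of Theorem 3, trajectories on $[0,T]$ with no pauses, speed at most $1+\epsilon$ and cost at most $(1+\epsilon)\mathrm{OPT}$. They satisfy (1) with ranges $(1+\epsilon)\phi+2\epsilon T$.

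*Proof:* Let the pauses of the computed plan total $p\le\epsilon T$, and compress its real duration $T+p$ uniformly to $T$. At time $t$ the robots are then where they had been at a real time in $[t,t+p]$. The real time at which a stage showed clock time $t$ lies in the same interval. Each robot is therefore displaced by at most $p$. ■

If every range is at least a fixed fraction of $T$, this is a multiplicative guarantee without pauses. Theorem 4(b) concerns ranges much smaller than the horizon.

### B. The number of routes that matter

In [1], small obstacles are ignored in order to limit the number of homotopy classes. The following bound applies to obstacles of every size.

**Corollary 2:** Fix any map, planar or not, together with the starts, the goals and $L$. There is a list of at most $\exp\exp(\mathrm{poly}(N/\epsilon))$ tuples of routes with the following property. For every horizon and set of constraints with $L/2<\mathrm{OPT}\le L$, some $\epsilon$-plan of cost at most $(1+\epsilon)\mathrm{OPT}$ follows a tuple from the list.

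*Proof:* List the routes of all itineraries with at most $K$ stages on the set of Theorem 2(a), and apply the argument of Appendix C. ■

The number of homotopy classes needed at one cost scale is thus independent of the number of obstacles. In three dimensions the list still exists, and the difficulty lies in finding it.

### C. Constraints on more than two robots

Inequality (7) in Appendix C bounds all pairwise distances simultaneously. Theorem 3 therefore also applies to any efficiently testable requirement on the distance matrix that remains true when distances decrease. An example is connectivity of the communication graph during a given interval. To define $O_k$, one tests the requirement on the matrix $(u^k_{ij}/(1+\epsilon))$. The same relaxations of range and schedule apply.

## VI. Conclusion

On planar maps, and on maps that exclude a fixed minor, nearly optimal planning under pairwise upper bounds on distance does not require the joint state space, provided that the ranges and the schedule have some slack. Under standard complexity assumptions the guarantee fails in three-dimensional grids, and it fails without pauses.

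The main remaining problem is to reduce the dependence on $N$ and $\epsilon$. Our algorithm is centralized, and it does not treat collision avoidance or ranges measured through walls. We also do not decide when the weight directions assumed in [1] exist.

## VII. Appendix

### A. Proof of Theorem 1

Let $\lambda(t)$ be the total distance traveled by the team up to time $t$, and let $\Lambda=\lambda(T)\le L$. Write $\pi_i(t)=x_i(\lambda(t))$. Each $x_i$ is 1-Lipschitz on $[0,\Lambda]$. So is each function $d_{ij}(\xi)=d(x_i(\xi),x_j(\xi))$, because $\xi$ counts the motion of both robots.

*Choice of scales.* For $\nu=1,\dots,N^2J$ put

$$w_\nu=\alpha^{2\nu}L,\qquad B_\nu=(\alpha w_\nu,\ w_\nu/\alpha].$$

The bands $B_\nu$ are disjoint, and $L/K\le w_\nu\le L$. Divide the indices into $J$ blocks of $N^2$ each. For a block, let $E$ be the set of $\xi$ at which some $d_{ij}(\xi)$ lies in one of its bands.

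Each $\xi$ belongs to the set $E$ of fewer than $N^2$ blocks. Hence some block has

$$|E|\le N^2L/J=\alpha L. \tag{4}$$

Fix this block.

*Construction.* We cut $[0,\Lambda]$ into windows from left to right. Suppose that the next window begins at $\xi$. There are fewer than $N^2$ pairs, so some band $B_\nu$ of the block contains none of the numbers $d_{ij}(\xi)$. Put $w=w_\nu$, and take the window $W=[\xi,\xi']$ with $\xi'=\min(\xi+w,\Lambda)$. This produces at most $K$ windows. Their scales $w$ sum to at most $2L$.

Call $i$ and $j$ equivalent in $W$ if $d_{ij}(\xi)\le\alpha w$. The relation is transitive, because $2\alpha w\le w/\alpha$ and the band is empty. Choose a leader in each class. If $W$ is the $k$-th window and $l$ is the leader of $i$, set

$$a_i^k=x_l(\xi),\qquad b_i^k=x_l(\xi').$$

These points lie in $U$, and equivalent robots are joined. Choose $\theta_k$ with $\lambda(\theta_k)=\xi'$, taking $\theta_0=0$ and $\theta_q=T$. The leader itself travels from $a_i^k$ to $b_i^k$ during $[\theta_{k-1},\theta_k]$. This proves (ii).

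*Lengths and pauses.* We have

$$d(a^k_i,x_i(\xi))\le\alpha w,\qquad d(b^k_i,x_i(\xi'))\le\alpha w+|E\cap W|. \tag{5}$$

The first bound holds by definition. For the second, note that $d_{il}\le\alpha w+w\le w/\alpha$ on $W$. After the last point of $W$ at which $d_{il}\le\alpha w$, the value of $d_{il}$ therefore lies in $B_\nu$. That final part of $W$ is contained in $E$, and $d_{il}$ is 1-Lipschitz.

By (4), the two bounds in (5), summed over all windows, total at most $5\alpha L$. The triangle inequality gives $\mathrm{pause}(z)\le5\alpha L$ and

$$\sum_k d(a_i^k,b_i^k)\le\mathrm{length}(\pi_i)+5\alpha L.$$

This proves (i).

*Ranges.* Suppose that $i$ and $j$ are not equivalent, and let $\Delta=\min_W d_{ij}$. Then $d_{ij}(\xi)>w/\alpha$, so $\Delta\ge w/(2\alpha)$. Also

$$u_{ij}^k\le d_{ij}(\xi)+2\alpha w+2w\le\Delta+4w.$$

Since $L/K\le w$, we obtain $u_{ij}^k+L/K\le\Delta+5w\le(1+10\alpha)\Delta$. This proves (iii). ■

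### B. Proof of Theorem 2

Let $\rho=\min(d,2D)$, which is a metric. Since $\eta<D$, it suffices in (a) and (b) to obtain (3) with $\rho$ in place of $d$.

*1) Proof of (a):* Classify the tuples of at most $\kappa$ points of $U$ by the values $\lfloor\rho/\eta\rfloor$ between their entries and from their entries to the terminals. There are at most $\exp(\mathrm{poly}(K))$ classes. Let $Q$ consist of the entries of one tuple from each class.

*2) Proof of (b):* Put $\delta=\eta/(10\kappa)$. Subdivide each edge at distances $\delta,2\delta,\dots$, up to $L$, from each of its ends. This multiplies the size of the graph by $O(L/\delta)=\mathrm{poly}(K)$. Every point of $U$ is now within $\delta$ of a vertex in $U$. Let $U'$ be the set of vertices in $U$.

*Distances.* Thorup [15] preprocesses an undirected planar graph in time $O(n\gamma^{-2}\log^3n)$, after which any distance can be estimated within a factor $1+\gamma$ in time $O(1/\gamma)$. Taking $\gamma=\delta/(2D)$ gives estimates $\tilde\rho$ with $\rho\le\tilde\rho\le\rho+\delta$.

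*Pieces.* Take a shortest path tree from any root, and call the distance of a vertex from the root its depth. Triangulate the graph. The added edges play no role in distances. The duals of the non-tree edges form a spanning tree on the faces, of degree at most 3. Assign each vertex to one incident face.

We divide this dual tree recursively into connected *pieces*, each with at most three outgoing edges.

- If a piece has at most two outgoing edges, remove a centroid. The remaining components have at most half its size and at most three outgoing edges.
- If it has three, remove the median of their inner endpoints. The remaining components have at most two outgoing edges.

In both cases the children are the components and the removed node, so there are at most four. We identify a piece with the set of vertices assigned to its faces. A piece consisting of one face has its vertices as singleton children. The hierarchy has linearly many pieces and logarithmic depth.

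*Portals.* Each outgoing edge of a piece $A$ is dual to a non-tree edge. Consider the two tree paths from the root to the ends of that edge. On each of them, take the first vertex, if any, in each depth interval $[j\delta,(j+1)\delta)$ that comes within $3D$ of the depth of a start. These vertices and the terminals are the *portals* of $A$. For a singleton, the portals are its vertex and the terminals. A piece has $O(ND/\delta)$ portals.

Suppose that $x\in A\cap U'$, that $v\notin A$ is a vertex, and that $\rho(x,v)<2D$. We claim that some portal $p$ satisfies

$$\rho(x,p)+\rho(p,v)\le\rho(x,v)+2\delta. \tag{6}$$

For a singleton take $p=x$. Otherwise, the faces of $x$ and $v$ lie on opposite sides of the fundamental cycle of some outgoing edge. A shortest path from $x$ to $v$ meets this cycle at a vertex $y$, which lies on one of the two tree paths. The vertex $y$ is within $L+2D\le3D$ of a start. Hence there is a portal within $\delta$ of $y$, and (6) follows.

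*Signatures.* The *signature in $A$* of a tuple $y$ with entries in $A\cap U'$ lists the values $\lfloor\tilde\rho/\delta\rfloor$ between its entries and from its entries to the portals. There are at most $\sigma=\exp(\mathrm{poly}(K))$ signatures of tuples of length at most $\kappa$.

Replace $y$ by a tuple $y'$ with the same signature. Each listed $\rho$-distance changes by at most $2\delta$. By (6), the $\rho$-distance from an entry to any vertex outside $A$ increases by at most $4\delta$. The same holds trivially if that distance was already $2D$.

*Representatives.* We build lists $\mathcal F_\ell$ of $\ell$-tuples for $\ell=1,\dots,\kappa$, starting with $\mathcal F_1=U'$. For each piece $A$, let $\mathcal R_\ell(A)$ contain one tuple of each signature occurring among the members of $\mathcal F_\ell$ that lie in $A$.

For $\ell\ge2$, the list $\mathcal F_\ell$ consists of all tuples formed as follows. Choose a piece and at least two of its children. Choose a representative in each chosen child, with lengths summing to $\ell$. Concatenate these and permute the entries in any way.

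We claim that every $\ell$-tuple $x$ of distinct vertices of $U'$ has a substitute $y\in\mathcal F_\ell$ with two properties:

- $y$ lies in the lowest piece $A$ that contains $x$;
- passing from $x$ to $y$ increases by at most $8(\ell-1)\delta$ the $\rho$-distance between any two entries, and from any entry to a terminal or to a vertex outside $A$.

For $\ell=1$ take $y=x$. For $\ell\ge2$, the tuple $x$ splits among at least two children $A_j$, into parts of lengths $\ell_j<\ell$. Replace each part by its substitute, which lies in $A_j$. Then replace that substitute by its representative in $A_j$. The result $y$ belongs to $\mathcal F_\ell$ and lies in $A$.

For part $j$, the total increase is at most $e_j=8(\ell_j-1)\delta+4\delta\le8(\ell-1)\delta$. This applies within the part, toward terminals, and toward every vertex outside $A_j$. If entry $a$ is in part $j$ and entry $b$ is in another part $j'$, then $y_b\notin A_j$ and $x_a\notin A_{j'}$. Therefore

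$$\rho(y_a,y_b)\le\rho(x_a,y_b)+e_j\le\rho(x_a,x_b)+e_j+e_{j'}.$$

Since $e_j+e_{j'}=8(\ell_j+\ell_{j'}-1)\delta\le8(\ell-1)\delta$, the claim follows.

*The waypoint set.* Let $Q$ consist of the entries of all representatives of the root piece. Given $S$, round its points to $U'$ and identify duplicates. Apply the claim, and pass to a representative of the root. The total increase is at most $2\delta+8(\kappa-1)\delta+2\delta\le\eta$. Thus $Q$ is a waypoint set, and $|Q|\le\kappa\sigma$.

Each piece contributes at most $\kappa!\,(\sigma+1)^4$ tuples to the lists. Each tuple lies in logarithmically many pieces. Together with the preprocessing, the time is $\exp(\mathrm{poly}(K))\,n\log^3n$.

*3) Proof of (c):* In a graph with a linear order on its vertices, $C'$ is *weakly $r$-reachable* from $C$ if $C'$ is the least vertex on some path of at most $r$ edges from $C$ to $C'$. We use three published facts. The first two concern graphs with no complete minor on $h$ vertices.

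- **F1** [3]. There is an integer $c=c(h)$ such that, for any edge lengths and any $\delta>0$, the vertices can be partitioned in polynomial time into connected clusters of diameter at most $\delta$ with the following property. Vertices at distance at most $\delta$ lie in clusters at most $c$ edges apart in the graph obtained by contracting the clusters.
- **F2** [10]. One can compute in polynomial time a single vertex order in which, for every $r$, the number of vertices weakly $r$-reachable from any vertex is bounded in terms of $h$ and $r$.
- **F3** [7, 17]. A class of graphs admitting such bounds for all $r$ has bounded expansion. Any fixed first-order sentence can be tested in linear time on relational structures whose underlying graphs belong to such a class.

Put $\delta=\eta/(4c+8)$. Subdivide the edges at spacing $\delta$ up to distance $4D$ from each end, and delete any remaining edges longer than $\delta$. The minor remains excluded. Every path of length at most $2D$ that starts in $U$ survives. The symbol $d$ continues to denote distance in the original map.

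Apply F1 to each component, and choose a center in each cluster. The contracted graph $H$ also excludes the minor. Order it by F2, and put $r=c\lceil4D/\delta+1\rceil$.

For $x\in U$, choose a vertex $\bar x\in U$ within $\delta$ of $x$, and let $C_x$ be its cluster. For two clusters, let $e(C,C')$ be the distance between their centers, divided by $\delta$ and rounded up.

Suppose that $x,y\in U$ and $d(x,y)\le D$. A shortest path from $\bar x$ to $\bar y$ splits into at most $4D/\delta+1$ subpaths of length at most $\delta$. By F1, there is a walk of at most $r$ edges in $H$ from $C_x$ to $C_y$ whose centers all lie within $(2c+1)\delta$ of that path. The least cluster $C$ on the walk is weakly $r$-reachable from both ends, and

$$e(C_x,C)+e(C_y,C)\le \lfloor d(x,y)/\delta\rfloor+4c+8.$$

Conversely, any two clusters that satisfy this bound through a common third cluster have centers within $d(x,y)+\eta$ of each other.

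Form a structure on the clusters. For each $j\le D/\delta+4c+8$ it has a binary relation stating that $C'$ is weakly $r$-reachable from $C$ and $e(C,C')=j$. Unary relations record the rounded-up distances from the centers to the terminals, up to the same limit.

Weak $r'$-reachability in the underlying graph of this structure implies weak $rr'$-reachability in $H$. Hence F3 applies.

Consider all patterns on at most $\kappa$ variables that prescribe integer upper bounds, up to this limit, for some pairs of variables and some variable–terminal pairs. A bound on two variables is to be witnessed by a common cluster, as above. The number of patterns depends only on $N,\epsilon,h$, and each pattern is an existential sentence.

Test each sentence by F3. If it holds, find a solution by fixing one variable at a time with a new unary relation, and add the centers of that solution to $Q$. For any $S$, the clusters $C_x$ satisfy the pattern whose bounds are $\lfloor d/\delta\rfloor+4c+8$ on the pairs occurring in (3). The stored solution of that pattern gives $\psi$. ■

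### C. Proof of Theorem 3

*Validity.* By the properties of executions and the definition of $O_k$, every recorded itinerary gives an $\epsilon$-plan with at most $K+1$ pauses.

*Cost.* Suppose that the instance is feasible and that standing still is not. Then some $s_i\ne g_i$, or some constraint has $d(s_i,s_j)\ge\phi+1$. Hence $1\le\mathrm{OPT}\le NT$, and the algorithm tries a value $L$ with $\mathrm{OPT}\le L<2\,\mathrm{OPT}$.

Apply Theorem 1 to an optimal plan $\pi$, obtaining $z$ and the times $\theta_k$. Let $S$ be the set of points of $z$, so that $|S|\le\kappa$. Let $z'$ be the image of $z$ under the map $\psi$ of Definition 1.

Every distance occurring in $\mathrm{len}_i$, in $\mathrm{pause}$ or in $m^k$ is at most $L\le D$. It therefore increases by at most $\eta$. Thus $z'$ satisfies (2) with the same times. Since $(2K+1)\eta\le\alpha L$, we also have

$$\sum_i\mathrm{len}_i(z')\le\mathrm{OPT}+11\alpha NL\le(1+\epsilon)\mathrm{OPT},$$

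$$\mathrm{pause}(z')+K\eta\le6\alpha L\le12\alpha NT\le\epsilon T.$$

It remains to check the ranges. A point $x\in S$ is within $L$ of a start, and $\psi x$ is within $L+\eta$ of that start. Hence $d(x,\psi x)\le3L$. If $d(x,y)>D$, the distance therefore increases by at most $6L\le\alpha\,d(x,y)$. In all cases,

$$d(\psi x,\psi y)\le(1+\alpha)\,d(x,y)+\eta.$$

Robots joined in $z$ remain joined in $z'$. For the other pairs, $3\eta\le L/K$ gives $u^k_{ij}(z')\le(1+\alpha)\big(u^k_{ij}(z)+L/K\big)$. By Theorem 1(iii), every pair satisfies

$$u^k_{ij}(z')\le(1+12\alpha)\min_{\theta_{k-1}\le t\le\theta_k}d(\pi_i(t),\pi_j(t)). \tag{7}$$

If the interval of a constraint meets stage $k$, the minimum in (7) is at most its range $\phi$. Since $12\alpha\le\epsilon$, it follows that $[\theta_{k-1},\theta_k]\subseteq O_k$. Thus $z'$ is recorded.

*Running time.* Sort the endpoints of the constraint intervals once. To implement *Schedule*, let $\Theta_k$ be the set of attainable values of $\theta_k$, with $\Theta_0=\{0\}$.

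The set $O_k$ has at most $M+1$ components. Within each component, $\Theta_k$ is empty or is a final subinterval. Its left endpoint is the infimum of $\Theta_{k-1}$ in that component plus $\max(0,m^k-\eta)$, and this endpoint is included exactly when the infimum is attained. One linear scan per stage therefore decides whether $T\in\Theta_q$. Backtracking gives the times.

There are at most $K|Q|^{2NK}$ itineraries, and $O(\log(NT))$ values of $L$. Line 4 uses at most $|Q|+2N$ shortest path searches. The stated bounds now follow from Theorem 2. ■

### D. Proof of Theorem 4

*1) Proof of (a):* In Multicolored Clique, a graph is given with disjoint vertex classes $V_1,\dots,V_N$, and one seeks a clique with a vertex in each class. This problem is W[1]-hard. Under the Exponential Time Hypothesis it has no algorithm with running time $f(N)n^{o(N)}$ [5].

Add a vertex $r_i$ adjacent to all of $V_i$, for each $i$, and call the result $\Gamma$. We may assume that $\Gamma$ is connected, since otherwise there is no such clique. Number its vertices and its edges from 1. Let $b$ be twice the larger of the two counts, and put $H=150b$.

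Represent vertex $v$ by the grid segment $\{(x,2v,0):0\le x\le b\}$. Represent edge number $e$, with ends $v$ and $v'$, by two columns of height $H$ above $(2e,2v,0)$ and $(2e,2v',0)$, joined at the top by a straight bridge. The union is an induced subgraph of the grid, of polynomial size.

Put $\ell=2H+3b$ and $T=2\ell$. Robot $i$ starts and ends at an endpoint of the segment of $r_i$. At time $\ell$, every pair must be within range $\ell$.

Given a clique $v_1,\dots,v_N$, robot $i$ can reach the segment of $v_i$, wait until time $\ell$, and return. This plan is feasible.

Conversely, consider a $\frac1{20}$-plan. At clock time $\ell$, each robot has traveled at most $1.1\ell$, and each pair is within $1.05\ell$. Collapse the segments and the bridges, and divide lengths by $2H$. This maps the grid graph onto $\Gamma$ with unit edges. Since $\ell/(2H)=1.01$, the images $y_i$ of the robots satisfy

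$$d_\Gamma(r_i,y_i)\le1.12,\qquad d_\Gamma(y_i,y_j)\le1.07.$$

As $d_\Gamma(r_i,r_j)\ge3$, we also have $d_\Gamma(r_i,y_i)\ge0.81$. Hence $y_i$ is within $0.19$ of a vertex $v_i\in V_i$. Then $d_\Gamma(v_i,v_j)\le1.45<2$, so these vertices form a clique.

*2) Proof of (b):* Deciding whether $k\ge2$ binary strings have a common supersequence of length $R$ is W[1]-hard with parameter $k$ [12]. We write the letters as $+$ and $-$, and may assume that $R$ is at most the total length of the strings.

*The map.* For each string, take a path that alternates between *rest vertices* and *gates*, beginning and ending at a rest vertex. It has one gate for each letter, in order. Give the rest vertices height $0$ and the gates height $+40$ or $-40$, according to their letters.

Add two poles, $p$ at height $-100$ and $p'$ at height $100$. Join every path vertex to both poles. The length of each edge is the difference of the heights of its ends. Finally, attach a triangle with unit edges at each pole. The map is planar: draw the paths along one line, with the poles on opposite sides.

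Extend the height $o$ linearly along the edges outside the triangles. Then

$$d(x,p)=100+o(x),\qquad d(x,p')=100-o(x).$$

Removing the poles leaves one tree for each string. Points in different trees satisfy

$$d(x,y)=200-|o(x)+o(y)|. \tag{8}$$

*The robots.* Each triangle has three robots, which start and end on its three vertices and have pairwise range 1 at all times. The robot that starts on the pole is its *marker*. Each string has a *walker*, which goes from the first rest vertex of its path to the last. Thus $N=k+6$.

The horizon consists of $R$ rounds of duration 80. The interval $[30,50]$ of a round is its *high phase*. During it, each walker must be within 140 of both markers and of every other walker. During $[0,30]$ and $[50,80]$, each walker must be within 130 of both markers.

*From a supersequence to a plan.* Keep the triangle robots still, and give each round the corresponding letter of the supersequence. A walker whose next gate carries this letter crosses it. Every other walker moves distance 40 along the edge toward the pole of that sign, and returns.

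All walkers then have the same height. Its absolute value is at most 30 outside the high phase, and lies between 30 and 40 during it. By the distance formulas, the plan is feasible.

*From a relaxed plan to a supersequence.* Consider continuous trajectories that satisfy all ranges multiplied by $1.01$.

First we show that each marker stays within distance 3 of its pole. Collapse everything outside that pole's triangle onto the pole, which does not increase distances. The images of the three robots are pairwise less than $3/2$ apart on a circle of length 3. The shortest arcs between them are unique and vary continuously, so the loop they form keeps winding number $\pm1$. The images therefore never all coincide. Some robot is thus on the triangle, and the marker is within $1.5+1.01<3$ of the pole.

It follows that every walker has $|o|<45$ at all times, and hence stays in its own tree. Outside the high phases it has $|o|<35$, so it is not at a gate.

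In a high phase, (8) gives $|o(x)+o(y)|>58$ for any two walkers. All their heights therefore have the same sign and absolute value greater than 13. By continuity, this sign is constant during the phase. No walker passes a rest vertex during the phase, so each visits at most one gate, and that gate has the common sign.

Each walker must visit all the gates of its path, and its first visits occur in order. The signs of the $R$ high phases thus form a common supersequence. ■
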